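# Factoring Contractions and Forward-Backward Steps into Resolvents, Proximal Mappings, and Projections of a Larger Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of Liou's algorithm for mixed equilibrium problems and variational inclusions combines explicit and implicit operations. We ask whether implicit operations alone can reproduce it exactly, if intermediate points may lie in a larger Hilbert space. Let $m\ge3$ and $c_m=\cos^m(\pi/m)$. We prove that every $c_m$-Lipschitz mapping of a closed convex set $C\subset H$ into $H$ is the restriction of a product of $m$ proximal mappings of $H\oplus H$. If $C$ is bounded and the Lipschitz constant is below $c_m$, then $m$ metric projections of $H\oplus H\oplus\mathbb R$ suffice. The constant cannot be increased, and boundedness cannot be dropped. In the same enlarged setting, we characterize the finite products of resolvents, and we determine up to an absolute factor how many projections a linear operator requires.

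## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. Consider a monotone bifunction $\Theta$, a convex function $\varphi$, a maximal monotone operator $R$, and inverse strongly monotone mappings $F$ and $B$. Liou [1] sought a point $u\in C$ satisfying both
$$
\Theta(u,y)+\varphi(y)-\varphi(u)+\langle Fu,y-u\rangle\ge0\quad\forall y\in C,\qquad 0\in Bu+Ru. \tag{1.1}
$$
His iteration is $x_{n+1}=T_{\alpha_n}x_n$ with $\alpha_n\to0$, where
$$
T_t=P_C\,(I-tA)\,J_{R,\lambda}\,(I-\lambda B)\,S_r\,(I-rF). \tag{1.2}
$$
Here $A$ is strongly positive, $J_{R,\lambda}=(I+\lambda R)^{-1}$, and $S_r$ is the resolvent associated with $\Theta$ and $\varphi$.

Formula (1.2) alternates three explicit operations with three implicit ones. The implicit ones represent three increasing classes: $P_C$ is a metric projection, $S_r$ is a proximal mapping when $\Theta=0$, and $J_{R,\lambda}$ is an arbitrary resolvent. This suggests a question.

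*Is the step (1.2) a finite product of resolvents, of proximal mappings, or even of metric projections? If so, how many factors are needed?*

Within $H$ the answer is no in general. On the real line every resolvent is nondecreasing, while $T_t$ may be decreasing. In any $H$, a projection is constant on the segment joining a point to its image, so a product of projections that is injective on an open set is the identity there. We therefore allow additional coordinates. A mapping $T:C\to H$ is said to *factor into $m$ resolvents* if there are a real Hilbert space $\mathcal H$, containing $H$ as a closed subspace, and resolvents $P_1,\dots,P_m$ on $\mathcal H$ such that
$$
Tx=P_m\cdots P_1x,\qquad\forall x\in C. \tag{1.3}
$$
Factorizations into proximal mappings and into projections are defined likewise.

The linear problem has a long history. In 1962, Halperin [2] gave an inequality satisfied by all products of orthogonal projections. Kuo and Wu [3] characterized these products among complex matrices. Oikhberg [4] characterized those of norm less than one on a separable Hilbert space and estimated the number of factors. B. Delyon and F. Delyon [5] showed that their numerical ranges lie in Stolz domains; see also [6].

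The nonlinear results known to us mainly describe properties that a product must have. Combettes and Yamada [7] estimated the averagedness constant of a composition, and Huang, Ryu, and Yin [8] proved sharpness for two factors. Baillon, Combettes, and Cominetti [9] showed that cycles of three or more projections have no variational characterization. In the direction of approximation, Murari, Furuya, and Schönlieb [10] proved that certain networks of gradient steps are dense among scalar-valued $1$-Lipschitz functions. We know of no earlier exact factorization of general nonlinear contractions.

We show that every strict contraction factors into proximal mappings, and into metric projections when $C$ is bounded. We find the sharp threshold for each number $m\ge 3$ of factors. For example, on a bounded set, one convex set and two linear subspaces produce any prescribed mapping with Lipschitz constant below $1/8$. The mappings that factor into resolvents turn out to be exactly the forward steps $I-\lambda B$ that satisfy the step size condition of [1]. For linear operators we allow norm one, and we obtain a quantitative converse, in the sense of (1.3), to the necessary conditions of [2, 5]. Theorem 3.5 applies these results to (1.2).

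Two older ideas lie behind the construction. One is the deformation of a contraction in a space of twice the dimension, used by Alexander [11] and by Bezdek and Connelly [12]. The other is the rotation of a vector by successive projections onto nearby lines; see [13].

## 2. Preliminaries

A *resolvent* on $\mathcal H$ is a mapping $(I+R)^{-1}$ with $R$ maximal monotone. It is a *proximal mapping* if $R=\partial f$ for a proper lower semicontinuous convex function $f$. A *projection* is the metric projection onto a nonempty closed convex set. We call $B:C\to H$ *$\beta$-inverse strongly monotone* when $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on $C$.

We write $H_{\mathbb C}=H+iH$ for the complexification. Its Hermitian product $\langle\cdot,\cdot\rangle_{\mathbb C}$ is linear in the first variable. As a real Hilbert space, $H_{\mathbb C}$ is $H\oplus H$, and
$$
\langle ax,by\rangle=\operatorname{Re}(a\bar b)\,\langle x,y\rangle,\qquad a,b\in\mathbb C,\quad x,y\in H. \tag{2.1}
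$$
When two points $x,y$ are fixed, $\Delta g$ means $g(y)-g(x)$, and $\Delta x=y-x$. For $m\ge3$ we put $c_m=\cos^m(\pi/m)$. Thus $c_3=1/8$ and $c_4=1/4$, and Bernoulli's inequality gives
$$
c_m\ge1-\frac{\pi^2}{2m}>1-\frac5m. \tag{2.2}
$$

In (1.2), $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. The bifunction $\Theta:C\times C\to\mathbb R$ is monotone, vanishes on the diagonal, is weakly upper semicontinuous in its first variable, and is convex and lower semicontinuous in its second. By [14, Lemma 2.12], for each $x\in H$ there is a unique $z=S_rx\in C$ with
$$
\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C,
$$
and $S_r$ is firmly nonexpansive on $H$.

**Lemma 2.1** (see [15]). *The resolvents on $\mathcal H$ are exactly the everywhere defined mappings $P$ that are firmly nonexpansive, that is, satisfy $\|\Delta P\|^2\le\langle\Delta P,\Delta x\rangle$.*

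The next lemma collects standard extension arguments; part (2) is essentially Rockafellar's [16].

**Lemma 2.2.** *Let $u,v$ map a nonempty set $X$ into $\mathcal H$, and put $g=u-v$.*

1. *If $\langle\Delta g,\Delta v\rangle\ge0$ for all $x,y\in X$, then $v=P\circ u$ for a resolvent $P$.*
2. *If some $\phi:X\to\mathbb R$ satisfies $\langle g(x),\Delta v\rangle\le\Delta\phi$ for all $x,y\in X$, then $v=P\circ u$ for a proximal mapping $P$.*
3. *If (2) holds with $\phi$ constant, then $P$ can be chosen to be a projection.*

*Proof.* For (1), extend $\{(v(x),g(x))\}$ to a maximal monotone graph. For (2), put $f(z)=\sup_x\{\phi(x)+\langle g(x),z-v(x)\rangle\}$. Then $f(v(x))=\phi(x)$ and $g(x)\in\partial f(v(x))$. For (3), project onto the closed convex hull of $v(X)$. ∎

**Lemma 2.3.** *Suppose that $T$ factors into $m$ resolvents. Then*
$$
\|\Delta x-\Delta T\|^2\le m\big(\|\Delta x\|^2-\|\Delta T\|^2\big). \tag{2.3}
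$$
*If $\Delta T=-L\Delta x$ for some $x\ne y$ and $L>0$, then $m\ge3$ and $L\le c_m$.*

*Proof.* Put $h_j=\Delta(P_j\cdots P_1)$ and $h_0=\Delta x$. Firm nonexpansiveness gives $\|h_{j-1}-h_j\|^2\le\|h_{j-1}\|^2-\|h_j\|^2$. Summation and the Cauchy–Schwarz inequality give (2.3), as in [2].

In the second assertion no $h_j$ vanishes. The angle $\theta_j$ between $h_{j-1}$ and $h_j$ satisfies $\|h_j\|\le\|h_{j-1}\|\cos\theta_j$, so $\theta_j<\pi/2$. Since $\sum\theta_j\ge\pi$, we have $m\ge3$. The function $\log\cos$ is concave and decreasing on $[0,\pi/2)$, and hence $L\le\prod\cos\theta_j\le c_m$. ∎

The remaining two lemmas concern linear operators on complex Hilbert spaces.

**Lemma 2.4** (see [17]). *If $\|X\|\le1$, then the following operator is unitary:*
$$
\begin{pmatrix}X&-(I-XX^*)^{1/2}\\ (I-X^*X)^{1/2}&X^*\end{pmatrix}. \tag{2.4}
$$

Let $\mathcal W_m$ be the class of operators $V^*P_{m-1}\cdots P_1V$, where $V$ is a linear isometry and the $P_j$ are orthogonal projections. These classes contain $I$ and increase with $m$. The scalar case of (3) below occurs in the study of Bargmann invariants [18].

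**Lemma 2.5.** *The following hold, all sums being finite.*

1. *If $X_j\in\mathcal W_m$ and $\sum V_j^*V_j=I$, then $\sum V_j^*X_jV_j\in\mathcal W_m$.*
2. *If $\|Z\|\le1/4$, then $Z\in\mathcal W_4$.*
3. *If $Q_j\ge0$, $\sum Q_j=I$, and $\zeta_j^m=1$, then $W=\sum\zeta_jQ_j$ satisfies $\|W\|\le1$ and $W^m\in\mathcal W_m$.*

*Proof.* (1) Use $\bigoplus X_j$ and the isometry $z\mapsto(V_jz)_j$.

(2) By (1) and Lemma 2.4, we may assume $Z=U/4$ with $U$ unitary. Project $(z,0)$ successively onto the graph of $U$, the second axis, the diagonal, and the first axis. The result is $(Uz/4,0)$.

(3) Put $Vz=(Q_j^{1/2}z)_j$ and $U=\bigoplus\zeta_jI$. Then $W=V^*UV$ and $U^m=I$. With $P_l=U^lVV^*U^{-l}$, we get $W^m=V^*P_1\cdots P_{m-1}V$. ∎

## 3. Main Results

We begin with an explicit chain of points leading from $x$ to $Tx$, and use it to factor contractions. We then treat forward steps and linear operators, and finally return to (1.2).

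Fix $m\ge3$ and put $\delta=\pi/m$. For $0\le j\le m$ let $b_j=(e^{i\delta}\cos\delta)^j$. Then $b_0=1$, $b_m=-c_m$, and
$$
d_j:=b_{j-1}-b_j=-i\,b_j\tan\delta. \tag{3.1}
$$
In particular, $b_j$ is the projection of $b_{j-1}$ onto the line $\mathbb Rb_j$.

**Construction 3.1.** Let $k=\lceil m/2\rceil$. Put $\ell=c_m$ if $m$ is even, and $\ell=c_m/\cos\delta$ if $m$ is odd. Define
$$
a_j=\bar b_j\quad(0\le j<k),\qquad a_j=-\frac{\ell}{c_m}\,b_j\quad(k\le j\le m).
$$
Given $T:C\to H$, set
$$
p(x)=\frac{c_mx+Tx}{\ell+c_m},\qquad q(x)=\frac{\ell x-Tx}{\ell+c_m},\qquad z_j(x)=a_jp(x)+b_jq(x)\in H_{\mathbb C}. \tag{3.2}
$$
Note that $z_0(x)=x$ and $z_m(x)=\ell p(x)-c_mq(x)=Tx$.

**Theorem 3.2.** *Let $m\ge3$.*

*(i) If $L\le c_m$, every $L$-Lipschitz mapping $T:C\to H$ factors into $m$ proximal mappings of $H\oplus H$.*

*(ii) If $L<c_m$ and $C$ is bounded, every such $T$ factors into $m$ projections of $H\oplus H\oplus\mathbb R$.*

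*In both cases, all factors after the first $\lceil m/2\rceil-1$ are projections onto linear subspaces independent of $T$. Moreover:*

*(iii) If $L>c_m$ and $C$ has more than one point, then $-LI$ does not factor into $m$ resolvents of any space.*

*(iv) If $C$ is unbounded, there are mappings $T:C\to C$ with arbitrarily small Lipschitz constant that do not factor into finitely many projections of any space.*

*Proof.* Assertion (iii) follows from Lemma 2.3. The rest of the argument has four steps:

1. for $j\ge k$, a linear projection sends $z_{j-1}$ to $z_j$;
2. for $1\le j<k$ and $L\le c_m$, a proximal mapping sends $z_{j-1}$ to $z_j$;
3. under the assumptions of (ii), one more coordinate turns these proximal mappings into projections;
4. assertion (iv) holds.

*Proof of (1).* We claim that $a_j$ is the projection of $a_{j-1}$ onto $\mathbb Rb_j$ for $j\ge k$. For $j>k$ this follows from (3.1). Let $j=k$. If $m$ is even, then $\bar b_k=-b_k=a_k$, and the claim follows by conjugating (3.1). If $m$ is odd, then $(2k-1)\delta=\pi$, so
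$$
a_{k-1}=\bar b_{k-1}=-b_k/\cos\delta=a_k .
$$
By (2.1), the projection onto the real subspace $b_jH$ therefore sends $z_{j-1}(x)$ to $z_j(x)$.

*Proof of (2).* From (3.2),
$$
\begin{aligned}
(\ell+c_m)^2\langle\Delta p,\Delta q\rangle
&=\ell c_m\|\Delta x\|^2+(\ell-c_m)\langle\Delta x,\Delta T\rangle-\|\Delta T\|^2\\
&\ge\big(c_m\|\Delta x\|-\|\Delta T\|\big)\big(\ell\|\Delta x\|+\|\Delta T\|\big)\\
&\ge\ell(c_m-L)\|\Delta x\|^2\ge0 .
\end{aligned} \tag{3.3}
$$
Let $1\le j<k$. Then $z_j=\bar b_jp+b_jq$ and $z_{j-1}-z_j=\bar d_jp+d_jq$. By (3.1), $\operatorname{Re}(d_j\bar b_j)=0$. Also, since $2j\delta<\pi$,
$$
\tau_j:=\operatorname{Re}(d_jb_j)=|b_j|^2\tan\delta\,\sin(2j\delta)>0 .
$$
Put $\psi(x)=\langle p(x),q(x)\rangle$. Using (2.1), we obtain
$$
\begin{aligned}
\langle z_{j-1}(x)-z_j(x),\Delta z_j\rangle
&=\tau_j\big(\langle p(x),\Delta q\rangle+\langle q(x),\Delta p\rangle\big)\\
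&=\tau_j\big(\Delta\psi-\langle\Delta p,\Delta q\rangle\big)\le\tau_j\Delta\psi .
\end{aligned} \tag{3.4}
$$
Lemma 2.2(2) applies with $\phi=\tau_j\psi$. Together with step (1), this proves (i).

*Proof of (3).* Now (3.3) gives $\langle\Delta p,\Delta q\rangle\ge\varepsilon^2\|\Delta x\|^2$ for some $\varepsilon>0$. Since $C$ is bounded, $\psi$ is bounded and Lipschitz. Hence $w=\sqrt{\gamma+\psi}$ is well defined and $\varepsilon$-Lipschitz for a sufficiently large constant $\gamma$. In $H\oplus\mathbb R$, put $\tilde p=(p,w)$ and $\tilde q=(q,-w)$. Then
$$
\langle\Delta\tilde p,\Delta\tilde q\rangle\ge0,\qquad\langle\tilde p,\tilde q\rangle\equiv-\gamma. \tag{3.5}
$$
For $0\le j<k$ let
$$
\tilde z_j=\bar b_j\tilde p+b_j\tilde q=\big(z_j,(\bar b_j-b_j)w\big)\in H_{\mathbb C}\oplus i\mathbb R .
$$
We have $\tilde z_0(x)=(x,0)$. By (3.5), the computation (3.4) applies to $\tilde p,\tilde q$, with a constant in place of $\psi$. Lemma 2.2(3) therefore gives projections of $H_{\mathbb C}\oplus i\mathbb R$ sending $\tilde z_{j-1}$ to $\tilde z_j$ for $1\le j<k$. By step (1), the projections onto $b_jH\oplus\{0\}$, $j=k,\dots,m$, then carry $\tilde z_{k-1}(x)$ to $(Tx,0)$. This proves (ii).

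*Proof of (4).* We first note a property of any projection $P_D$:
$$
\text{if } z(s)/s\text{ converges as }s\to\infty,\text{ then so does }P_D(z(s))/s. \tag{3.6}
$$
Indeed, a translation reduces the claim to $0\in D$. By nonexpansiveness we may take $z(s)=sz$, and then $P_D(sz)/s=P_{D/s}z$. The sets $D/s$ decrease and contain $0$, and for $s<s'$,
$$
\|P_{D/s'}z-P_{D/s}z\|^2\le\operatorname{dist}(z,D/s')^2-\operatorname{dist}(z,D/s)^2 .
$$
These distances are nondecreasing and bounded by $\|z\|$, so (3.6) follows.

Translate $C$ so that $0\in C$. For $0<\varepsilon<1/3$ put
$$
Tx=\omega(\|x\|)x,\qquad \omega(s)=\varepsilon\big(1+\sin\log(1+s)\big).
$$
Since $0\le\omega\le2\varepsilon$ and $|\omega'(s)|\le\varepsilon/(1+s)$, this is a $3\varepsilon$-Lipschitz mapping of $C$ into itself. Suppose that (1.3) holds for some finite number of projections.

Choose $v_n\in C$ with $\|v_n\|\to\infty$, and put $e_n=v_n/\|v_n\|$. Pass to the ultrapower of $\mathcal H$ along a free ultrafilter on $\mathbb N$, which is a Hilbert space. Each $P_j$ induces a mapping $\hat P_j$ satisfying $\langle z-\hat P_jz,\hat P_jz'-\hat P_jz\rangle\le0$ for all $z,z'$. By Lemma 2.2(3), $\hat P_j$ is a projection.

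Let $e$ be the unit vector represented by $(e_n)$. For each $s>0$, we have $se_n\in C$ for large $n$, so the product of the $\hat P_j$ sends $se$ to $s\omega(s)e$. By (3.6), $\omega(s)$ converges as $s\to\infty$, a contradiction. ∎

With resolvents as factors, strict contractivity is unnecessary.

**Theorem 3.3.** *Let $m\ge3$, and let $B:C\to H$ be $\beta$-inverse strongly monotone. If*
$$
0<\lambda\le(1+c_m)\beta, \tag{3.7}
$$
*then $I-\lambda B$ factors into $m$ resolvents of $H\oplus H$. If $C$ has more than one point, the constant $1+c_m$ cannot be increased, whatever space is used.*

*Moreover, a mapping $T:C\to H$ factors into finitely many resolvents if and only if $T=I-\lambda B$ for some $\beta$-inverse strongly monotone $B$ and some $0<\lambda<2\beta$.*

*Proof.* Put $q=\lambda B/(1+c_m)$ and $p=I-q$. By (3.7), $\langle\Delta p,\Delta q\rangle\ge0$. The mappings $z_j=p+b_jq$ satisfy $z_0=I$ and $z_m=I-\lambda B$. By (2.1) and (3.1),
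$$
\langle\Delta z_{j-1}-\Delta z_j,\Delta z_j\rangle=\tan\delta\,(\operatorname{Im}b_j)\,\langle\Delta p,\Delta q\rangle\ge0,\qquad1\le j\le m .
$$
Lemma 2.2(1) supplies the resolvents. Sharpness follows by applying Lemma 2.3 with $B=I/\beta$.

Since $c_m\to1$, every $\lambda\in(0,2\beta)$ satisfies (3.7) for some $m$. Conversely, (2.3) says that $I-T$ is $\beta$-inverse strongly monotone with $\beta=(m+1)/(2m)>1/2$, so we may take $\lambda=1$. ∎

For a bounded linear operator $T$ on $H$, let $\kappa(T)$ be the least $\kappa\ge1$ such that
$$
|\langle z-Tz,z\rangle_{\mathbb C}|\le\kappa\big(\|z\|^2-\|Tz\|^2\big),\qquad\forall z\in H_{\mathbb C}. \tag{3.8}
$$
Put $\kappa(T)=\infty$ if there is no such number.

**Theorem 3.4.** *There is an absolute constant $c_*$ such that the following hold for every bounded linear $T:H\to H$.*

*(i) If $T$ factors into $m$ proximal mappings, linear or not, then $m\ge2\kappa(T)-1$.*

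*(ii) If $\kappa(T)<\infty$, then $T$ factors into at most $c_*\kappa(T)$ projections onto linear subspaces of a finite direct sum of copies of $H$.*

*Proof.* There are four steps:

1. assertion (i) holds;
2. if $\kappa(T)<\infty$, then $I-T$ is bounded by an absolute constant in a suitable weighted norm;
3. a small perturbation of $T$ lies within $O(1/m)$ of $\mathcal W_m$ in that norm;
4. the error can be absorbed, which gives (ii).

*Proof of (1).* For $2\pi$-periodic Lipschitz curves $u,v$ in $\mathcal H$, with Fourier coefficients in $\mathcal H_{\mathbb C}$, define the nonnegative Hermitian form
$$
[u,v]=\sum_{n\ge1}n\,\langle\hat u(n),\hat v(n)\rangle_{\mathbb C}.
$$
Parseval's identity gives
$$
\begin{aligned}
4\pi\operatorname{Im}[u,v]&=\int_0^{2\pi}\langle u(s),v'(s)\rangle\,ds,\\
8\pi^2\operatorname{Re}[u,v]&=\int_0^{2\pi}\!\!\int_0^{2\pi}\frac{\langle u(s+h)-u(s),\,v(s+h)-v(s)\rangle}{|e^{ih}-1|^2}\,ds\,dh .
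\end{aligned} \tag{3.9}
$$
Write $P_j=(I+\partial f_j)^{-1}$ and fix $z\in H_{\mathbb C}$. Put $u_0(s)=2\operatorname{Re}(e^{is}z)$, $u_j=P_j\circ u_{j-1}$, and $g_j=u_{j-1}-u_j$.

We have $g_j(s)\in\partial f_j(u_j(s))$. By the subgradient inequality, $f_j\circ u_j$ is Lipschitz, with derivative $\langle g_j,u_j'\rangle$ almost everywhere. Periodicity, monotonicity, and (3.9) thus show that $[g_j,u_j]$ is real and nonnegative. Now
$$
\begin{aligned}
\|z\|^2-\|Tz\|^2&=[u_0,u_0]-[u_m,u_m]=\sum_j\big(2[g_j,u_j]+[g_j,g_j]\big),\\
\langle z-Tz,z\rangle_{\mathbb C}&=[u_0-u_m,u_0]=\sum_j[g_j,u_j]+\sum_{l\le j}[g_j,g_l].
\end{aligned}
$$
The last sum has modulus at most $\frac{m+1}2\sum_j[g_j,g_j]$. Hence $\kappa(T)\le(m+1)/2$.

*Proof of (2).* From now on we work over $\mathbb C$ and omit the subscript on the inner product. Put $\kappa=\kappa(T)$, $G=I-T$, and $E=I-T^*T$. By (3.8), $\|T\|\le1$. The identities
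$$
G+G^*=(I-T^*T)+G^*G=(I-TT^*)+GG^* \tag{3.10}
$$
then give $G^*G\le2\kappa E$ and $GG^*\le2\kappa E$.

Define $M=\min(\kappa E,I)$ by functional calculus, and put $|z|=\langle Mz,z\rangle^{1/2}\le\|z\|$. For an operator $X$, let $|X|_M$ be the least $c\in[0,\infty]$ with $|\langle Xz,w\rangle|\le c|z||w|$ for all $z,w$. If this number is finite, then $X=M^{1/2}ZM^{1/2}$ with $\|Z\|\le|X|_M$. In particular $\|Xz\|\le|X|_M|z|$. Also $|X^*|_M=|X|_M$.

Let $H_1$ be the spectral subspace of $\kappa E$ for $[0,1]$, and let $H_2=H_1^\perp$. Then $|z|^2=\kappa\langle Ez,z\rangle$ on $H_1$, and $|z|=\|z\|$ on $H_2$. We have $|\langle Gz,w\rangle|\le2|z||w|$ whenever each of $z,w$ lies in one of these subspaces. On $H_1\times H_1$ this follows by polarizing (3.8). On $H_2\times H_2$ it follows from $\|G\|\le2$. In the mixed cases it follows from the bounds on $G^*G$ and $GG^*$. Adding the four blocks gives
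$$
|G|_M\le4. \tag{3.11}
$$

*Proof of (3).* All constants implied by $O(\cdot)$ below are absolute. Put
$$
\eta=\frac1{75\kappa},\qquad T'=T+\eta(M-G).
$$
By (3.11), $|M-G|_M\le5$, $|I-T'|_M\le5$, and $|Tz|\le|z|+\|Gz\|\le5|z|$. Since $M\le\kappa E$,
$$
\|T'z\|^2\le\|Tz\|^2+(50\eta+25\eta^2)|z|^2\le\|z\|^2 .
$$
Let $U$ be the unitary operator (2.4) associated with $T'$. On its space, use the weight $M'=M\oplus I$ and the corresponding seminorm $|\cdot|$. By (3.10) for $T'$, both $I-T'^*T'$ and $I-T'T'^*$ are at most $10M$. Each block of $I-U$ therefore has weighted norm at most $5$, and so $|I-U|_{M'}\le10$.

Write $U=e^{iY}$ with $Y=Y^*$ and $\|Y\|\le\pi$. The function $\chi(y)=(y-\sin y)/|1-e^{iy}|^2$, with $\chi(0)=0$, is bounded on $[-\pi,\pi]$, and
$$
Y=\frac{U-U^*}{2i}+(I-U)^*\chi(Y)(I-U).
$$
Hence $|Y|_{M'}\le\nu$ for an absolute positive integer $\nu$.

Let $m\ge4\nu$ and $\vartheta=2\pi\nu/m$. Then $m\sin\vartheta\ge4\nu$, so the operators $Q_\pm=\frac12\big(M'\pm Y/(m\sin\vartheta)\big)$ are nonnegative. By Lemma 2.5(3), the operator
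$$
W=(I-M')+e^{i\vartheta}Q_++e^{-i\vartheta}Q_-=I+\frac{iY}{m}-(1-\cos\vartheta)M'
$$
satisfies $\|W\|\le1$ and $W^m\in\mathcal W_m$.

Put $W_0=e^{iY/m}$. By Taylor's formula, $W_0-I-iY/m=YZ_0Y$ with $\|Z_0\|\le1/(2m^2)$. Consequently,
$$
|W-W_0|_{M'}=O(m^{-2}),\qquad |W-I|_{M'}+|W_0-I|_{M'}=O(m^{-1}).
$$
For $X=W^*$ or $X=W_0$, and $0\le j\le m$, it follows that
$$
|X^jz|\le|z|+\|X^jz-z\|\le|z|+j\|Xz-z\|=O(|z|).
$$
The identity $W^m-U=\sum_{j=0}^{m-1}W^j(W-W_0)W_0^{m-1-j}$ now gives $|W^m-U|_{M'}=O(1/m)$. Let $T''$ be the upper left block of $W^m$. Using Lemma 2.5(1), we conclude that
$$
T''\in\mathcal W_m,\qquad|T'-T''|_M=O(1/m). \tag{3.12}
$$

*Proof of (4).* By (3.12), for an absolute constant $c_*$ we can choose $4\nu\le m\le c_*\kappa$ with $|T'-T''|_M\le\eta/4$. Thus $T'-T''=\eta M^{1/2}ZM^{1/2}$ with $\|Z\|\le1/4$. The definition of $T'$ gives
$$
(1+\eta)T=T''+\eta(I-M)+\eta M^{1/2}ZM^{1/2}.
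$$
The operators $T''$, $I$, and $Z$ belong to $\mathcal W_m$, so Lemma 2.5(1) yields $T=V^*P_{m-1}\cdots P_1V$.

Finally, regard all spaces as real, identify $H$ with $V(H)$, and let $P_m$ be the projection onto $V(H)$. This gives (1.3). Every space used is a finite direct sum of copies of $H$. ∎

We can now answer the question of Section 1.

**Theorem 3.5.** *In (1.2), let $F,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, with $0<r<2\alpha$ and $0<\lambda<2\beta$. Let $A$ be bounded and self-adjoint with $A\ge\mu I$, $\mu>0$, and let $0<t\le1/\|A\|$. Choose $m_1,m_2\ge3$ with $r\le(1+c_{m_1})\alpha$ and $\lambda\le(1+c_{m_2})\beta$, and put $m_0=m_1+m_2+4$.*

*(i) $T_t$ factors into $m_0$ resolvents of $H\oplus H$. This number does not depend on $t$.*

*(ii) If $m\ge3$ and $1-t\mu\le c_m$, then $T_t$ factors into $m$ proximal mappings. If the inequality is strict and $C$ is bounded, it factors into $m$ projections. The strict inequality holds for $m=\lceil5/(t\mu)\rceil$. If $1-t\mu>c_m$, then for some admissible data, including a choice of $\lambda$, $T_t$ does not factor into $m$ resolvents.*

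*(iii) If $C=H$ and $T_t$ is linear, then $T_t$ factors into at most $c_*\sqrt{m_0/(t\mu)}$ linear projections. There are fixed linear data, on an infinite-dimensional space, for which $T_t$ needs at least $2/(3\sqrt t)-1$ proximal factors for every $t\in(0,1]$, and $T_0$ has no finite proximal factorization.*

*Proof.* (i) The mappings $S_r$, $J_{R,\lambda}$, $I-tA$, and $P_C$ are firmly nonexpansive on $H$. Extend them to $H\oplus H$ by the identity in the second coordinate, and apply Theorem 3.3 to $I-rF$ and $I-\lambda B$.

(ii) The mapping $T_t$ is $(1-t\mu)$-Lipschitz, so Theorem 3.2 and (2.2) apply. For the last assertion, let $C$ be the closed unit ball, let $\Theta,\varphi,F,R$ vanish, and take $B=I$, $\beta=1$, and $A=\mu I$. For $1<\lambda<2$ we get $T_t=-(1-t\mu)(\lambda-1)I$. Choose $\lambda$ close to $2$ and use Lemma 2.3.

(iii) Let $e(z)=\|z\|^2-\|T_tz\|^2$ for $z\in H_{\mathbb C}$. Applying (2.3) to real and imaginary parts gives $\|z-T_tz\|^2\le m_0e(z)$. Also $t\mu\|z\|^2\le e(z)$. Hence $\kappa(T_t)\le\sqrt{m_0/(t\mu)}$, and Theorem 3.4(ii) applies.

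For the example, take $C=H=L^2(0,1)^2$ and $R(f,g)(s)=(-sg(s),sf(s))$. Let $A=I$ and $\lambda=1$, and let $\Theta,\varphi,F,B$ vanish. Testing on vectors $(f,-if)$ shows that $\zeta=(1-t)/(1+is)$ is an approximate eigenvalue of $T_t$ for each $s\in[0,1]$. So (3.8) forces $|1-\zeta|\le\kappa(1-|\zeta|^2)$.

For $t>0$ and $s=\sqrt t$, we have $|1-\zeta|=\sqrt t$ and $1-|\zeta|^2\le3t$. Thus $\kappa(T_t)\ge1/(3\sqrt t)$. For $t=0$, letting $s\to0$ gives $\kappa(T_0)=\infty$. Theorem 3.4(i) finishes the proof. ∎

In finite dimensions, the doubling of the space is in general necessary. The configuration used to show this is due to Belk and Connelly [19]; see also [20].

**Proposition 3.6.** *Let $C=H=\mathbb R^d$ with $d\ge2$. Let $D$ be a regular simplex centered at $0$ with unit vertices $v_0,\dots,v_d$, and put $N=2P_D-I$. For $L<1$ sufficiently close to $1$, and for $\lambda<2$ sufficiently close to $2$, neither the contraction $LN$ nor the forward step $I-\lambda(I-P_D)$ factors into finitely many resolvents of a space of dimension less than $2d$.*

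*Proof.* Otherwise there are mappings converging pointwise to $N$, each of which factors in $\mathbb R^{2d-1}$. Let $X$ consist of the points $v_j$ and $v_j-v_l$, $j\ne l$. Then $Nv_j=v_j$ and $N(v_j-v_l)=v_j+v_l$.

If $P$ is a resolvent, distances between images under $(1-s)I+sP$ are nonincreasing in $s\in[0,1]$. Each factorization therefore gives a continuous motion of $X$ in which no distance increases. The squared distance between the images of $v_1-v_0$ and $v_0$ starts at $5+4/d$ and ends near $1$. Stop when it equals $3+2/d$, translate, and pass to a subsequential limit. We obtain $h:X\to\mathbb R^{2d-1}$ with
$$
\|\Delta N\|\le\|\Delta h\|\le\|\Delta x\|,\qquad\|h(v_1-v_0)-h(v_0)\|^2=3+2/d. \tag{3.13}
$$
Thus $h$ is isometric wherever $N$ is. After a rigid motion, $h(v_j)=v_j$ for all $j$.

On $\{v_j,\,v_j-v_l:j\ne l\}$, the mapping $N$ is the reflection in the facet opposite $v_l$. Hence $h(v_j-v_l)=v_j+w_l$, where $w_l$ is a unit vector orthogonal to that facet. Its component in $\mathbb R^d$ is $\gamma_lv_l$ for some real $\gamma_l$.

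Comparing $v_j-v_l$ with $v_j-v_{l'}$, where $j\notin\{l,l'\}$, gives $\|w_l-w_{l'}\|=\|v_l-v_{l'}\|$. So the $w_l$ have the same Gram matrix as the $v_l$. In particular $\sum w_l=0$, which forces all $\gamma_l$ to be equal. The equality in (3.13) gives $\gamma_0=0$. The $w_l$ therefore span a $d$-dimensional space orthogonal to $\mathbb R^d$, which is impossible in $\mathbb R^{2d-1}$. ∎

**Remark 3.7.** If $H$ is infinite-dimensional, the additional coordinates can sometimes be found inside $H$. This has two consequences.

(a) Finite products of projections of $H$ are pointwise dense among all nonexpansive mappings $N:H\to H$. Indeed, given a finite set, let $H_0$ be the span of its points and their images. Apply Theorem 3.2(ii) to $LP_{H_0}N$, $L<1$, on a ball of $H_0$ containing the set, and place the additional coordinates in $H_0^\perp$.

(b) If $T$ is bounded and linear with $\dim(\ker T\cap\ker T^*)=\dim H$, then $T$ is a finite product of orthogonal projections of $H$ if and only if $\kappa(T)<\infty$. Necessity is Theorem 3.4(i). For sufficiency, first project onto the reducing subspace $H_0=(\ker T\cap\ker T^*)^\perp$, and then apply Theorem 3.4(ii) to $T|_{H_0}$, again using $H_0^\perp$.

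**Remark 3.8.** The factors are built from the values of $T$ on all of $C$, so these results describe the structure of (1.2) and do not give a cheaper way to evaluate it. Two finer points remain undecided here. One is the endpoint $L=c_m$ in Theorem 3.2(ii). The other is the growth, as $t\to0$, of the number of proximal factors for nonlinear data with fixed step sizes. Theorem 3.5 places the worst case between the orders $t^{-1/2}$ and $t^{-1}$.
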